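# Spillover Without an Anchor: Diffusion Kernels in Spatial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When everyone in a spatial trial is exposed to spillover, a constant added to the spillover kernel can be offset by the intercept and direct effect. Effects relative to no treatment anywhere therefore appear to need an anchoring assumption. We show that no anchor is needed when spillover travels by diffusion, meaning that the kernel is an arbitrary positive mixture of Gaussians. In the additive planar model with finitely many sources, the mean surface under one allocation identifies the whole kernel. We then find the exact asymptotic price. Suppose that total spillover is at most a known $B$, that $N$ individuals fill a fixed region, and that errors are Gaussian with known, well-conditioned covariance. If exposure distances fill an interval $(d_0,D)$ with $d_0>0$, the minimax confidence half-length for an estimand with level leverage $\ell$ is
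$$\frac{\{|\ell|+o(1)\}\,B}{2\,\mathrm{AGM}(D^2+d_0^2,\;D^2-d_0^2)\,\log N},$$
where AGM is the arithmetic–geometric mean. One interval, valid at every sample size, attains this constant and adapts at the optimal rates to polynomially decaying tails. In the same setting, the indirect effect of a larger rollout can be estimated uniformly consistently if and only if its area is $o(\log N)$.

## 1. Introduction

### 1.1 Background

A trial of mosquito releases seeks to compare an intervention with a world in which nothing is released. If mosquitoes reach the control clusters, that world is never observed.

Watson et al. (2026) made this difficulty precise. In an additive model, the level of the spillover kernel is aliased with the intercept and direct effect. The shape is identified provided the design is *contrast-complete*, a property they assume. They conclude that a trial must either be augmented or rely on an *anchor*, an assumed value for a linear functional of the kernel. A wrong anchor leaves a bias that no sample size removes.

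They also suggest using mechanistic models, such as diffusion, to choose a kernel. Trialists often know that dispersal is diffusive without knowing its range, its tail or its parametric form. This article asks whether that knowledge can replace the anchor, and at what cost.

### 1.2 Anchors and extrapolation

Existing approaches obtain the level from information about the reach or form of interference, or from the assignment mechanism. Watson and Smith (2025) assume compact support. Leung (2022) and Faridani and Leung (2026) derive optimal rates from a bound on spatial decay. Borusyak, Hull and Munro (2026) optimise designs for known exposure weights. Wang et al. (2025) use Bernoulli assignment, with effects defined relative to the ambient exposure it generates. Here the region and allocation are fixed, and no range or decay exponent is supplied.

The closest mathematical work concerns extrapolation. Diffusion kernels are completely monotone functions of squared distance (Schoenberg, 1938). Brown and Grabovsky (2024) showed that such functions can be extrapolated a fixed distance with error a power of the noise. A trial differs in two ways. It observes a superposition of kernels, and it observes this only up to an unknown constant, which amounts to extrapolating to infinity. The logarithmic horizon we find resembles that for unseen species (Orlitsky, Suresh and Wu, 2016), where Polyanskiy and Wu (2019) also use complex analysis.

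Our interval follows the strict-bounds construction of Stark (1992). The reduction to pairs of nearly indistinguishable parameters follows Donoho (1994) and Cai and Low (2004). The proofs adapt Abel's elimination method (see Pereira and Pirio, 2015) and the use of Blaschke products for exponential sums in Newman (1976).

### 1.3 Outline

The argument has four steps. Section 2 defines the estimands and the kernel class. Section 3 identifies the shape and then the level. Section 4 gives the minimax constant and the adaptive rates. Section 5 draws the consequences for design and transport. Proofs are in the Supplementary Material.

## 2. Estimands

### 2.1 Setup

The clusters are disjoint bounded open sets $U_1,\dots,U_K\subset\mathbb R^2$. We condition on an allocation $\mathbf z\in\{0,1\}^K$ with both arms present. It activates $M_0$ sources at distinct points.

Residents of cluster $k$ are exposed to a set $\mathcal T_k$ of active sources. This contains all of them, except that a treated cluster omits $q\ge0$ of its own, whose contribution is the direct effect. Thus $|\mathcal T_k|=M_0-qz_k$, which we assume is at least one. Individual $i=1,\dots,N$ lives at $s_i$, and
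$$y_i=\eta(s_i)+\varepsilon_i,\qquad \eta(s)=\alpha+\tau z_k+\sum_{t\in\mathcal T_k}\phi(|s-t|)\quad(s\in U_k),\qquad \varepsilon\sim N(0,\Sigma).$$
Write $\boldsymbol\eta=(\eta(s_i))_i$ and $\Omega=\Sigma^{-1}$.

The *exposure distances* are the values $|s-t|$ with $s\in U_k$ and $t\in\mathcal T_k$. Their infimum is $d_0$ and their supremum is $D$. We assume $d_0>0$ throughout. The geometry is *gap-free* if the exposure distances fill $(d_0,D)$.

### 2.2 Estimands as linear functionals

Following Watson et al. (2026), an estimand and its *level leverage* are
$$\theta=c\tau+\int\phi\,dw,\qquad \ell=w\{(0,\infty)\}+qc .$$
Here $c\in\{0,1\}$, and $w$ is a finite signed measure with compact support in $(0,\infty)$. This covers their direct, indirect, total and dose–response effects when the distances involved stay away from zero. Our remainder terms are uniform over $w$ with a common compact support and bounded total variation, so empirical measures are allowed.

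Their aliasing result is that the *flat direction*
$$(\alpha,\tau,\phi)\longmapsto(\alpha-M_0a,\ \tau+qa,\ \phi+a)\tag{1}$$
leaves $\eta$ unchanged and moves $\theta$ by $\ell a$.

### 2.3 Diffusion kernels

A *diffusion kernel* has the form
$$\phi(d)=\Phi_\nu(d^2),\qquad \Phi_\nu(u)=\frac1\pi\int\lambda e^{-\lambda u}\,\nu(d\lambda),$$
where $\nu$ is a finite positive measure on $(0,\infty)$. For a protective effect, reverse the sign of the outcome.

Such a kernel arises when the effect is carried by Brownian motion for an independent random time, whatever the distributions of lifetime and diffusivity. The class includes the Gaussian, exponential, Matérn and integrable Cauchy kernels, and their mixtures.

The total spillover of one source, and the part falling beyond distance $r$, are
$$\int_{\mathbb R^2}\phi(|s|)\,ds=|\nu|,\qquad T(r)=\int_{|s|>r}\phi(|s|)\,ds=\int e^{-\lambda r^2}\nu(d\lambda).$$
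Let $\mathcal P(B)$ be the set of $(\alpha,\tau,\nu)$ with $|\nu|\le B$. Sources spread over the plane at density $\rho$ have average effect $\rho|\nu|$. If the model is to remain valid under such a rollout, the range of the outcome therefore supplies a value of $B$.

Membership of this class is an assumption, but it does not conceal an anchor on $[0,D]$. No signed measure of total mass one on that interval annihilates every $e^{-\lambda d^2}$, as letting $\lambda\to0$ shows.

## 3. Identifiability

**Proposition 1 (Shape and level).**

(i) *In a gap-free geometry, two triples with infinitely differentiable kernels have the same mean surface if and only if they differ by (1) on $(d_0,D)$.*

(ii) *In any geometry, two triples with diffusion kernels and the same mean surface are equal. No bound on $|\nu|$ is needed.*

Part (i) proves contrast-completeness of the mean surface for every gap-free arrangement of sources. Part (ii) holds because the flat direction leaves the diffusion class.

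Monotonicity and bounded total spillover would not be enough. The kernels $0$ and $B(\pi D^2)^{-1}\mathbf 1\{d\le D\}$ satisfy both restrictions and cannot be distinguished. For $w$ supported in $(0,D]$, they force an error of $|\ell|B/(2\pi D^2)$ at every $N$.

## 4. Estimation and Risk

### 4.1 Conditions

The geometry is fixed as $N$ grows. Throughout, $C$ denotes a positive constant that does not depend on $N$.

**Condition 1 (Sampling).** For large $N$, every disc of radius $r\ge N^{-1/4}$ inside a cluster contains at least $Nr^2/C$ individuals.

**Condition 2 (Errors).** $\Sigma$ is known and its eigenvalues lie in $[1/C,C]$.

Condition 1 holds almost surely under independent sampling from a density bounded below. Condition 2 excludes a spatial random field of fixed range and cluster random effects. Time-invariant effects of either kind can be removed by taking $y_i$ to be a change from baseline. The intercept is then a free period effect, and the aliasing (1) remains.

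### 4.2 Estimator

Fix a confidence level $1-\gamma$ with $0<\gamma<1/2$. Let $V\subset\mathbb R^N$ be the space of mean vectors obtained when $\phi$ is a polynomial in $d^2$ of degree at most $\lceil\log^2N\rceil$. Let $\Pi$ be the $\Omega$-orthogonal projection onto $V$, and put
$$\mathcal C=\bigl\{(\alpha,\tau,\nu)\in\mathcal P(B):\ \|\Pi(\mathbf y-\boldsymbol\eta)\|_\Omega^2\le\chi^2_{\dim V,\,1-\gamma}\bigr\}.$$
The *diffusion interval* is $[\hat\theta_-,\hat\theta_+]=[\inf_{\mathcal C}\theta,\ \sup_{\mathcal C}\theta]$. Each endpoint is the value of a convex programme.

The true parameter lies in $\mathcal C$ with probability exactly $1-\gamma$, so the interval is valid at every $N$. An empty $\mathcal C$ rejects the model. In that case we define the interval to be $\{0\}$.

### 4.3 The price of the level

The *minimax half-length* $\mathcal R_N$ is the infimum of those $r$ for which some estimator satisfies $\Pr(|\hat\theta-\theta|\le r)\ge1-\gamma$ throughout $\mathcal P(B)$. Put
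$$G=\mathrm{AGM}(D^2+d_0^2,\ D^2-d_0^2).$$

**Theorem 1 (Minimax estimation without an anchor).** *Assume Conditions 1 and 2.*

(i) *In a gap-free geometry,*
$$\lim_{N\to\infty}\mathcal R_N\log N=\frac{|\ell|B}{2G}.$$
*Uniformly in the data, the diffusion interval has half-length at most $\{|\ell|B/(2G)+o(1)\}/\log N$.*

(ii) *In any geometry, $\liminf\mathcal R_N\log N\ge|\ell|B/(2G)$, and the interval has length $O(1/\log N)$. If $\ell=0$, its length is $O(N^{-\zeta})$ for some $\zeta>0$.*

The bias floor is thus replaced by a vanishing error. Level leverage still sets the price, and it separates logarithmic from polynomial rates.

Some bound $B$ is necessary for two-sided inference when $\ell\ne0$. Without one, adding $ae^{-\lambda d^2}$ with $\lambda\to0$ imitates (1) for any $a>0$.

### 4.4 Inference under lighter tails

The worst cases in Theorem 1 place a fixed share of the spillover far outside the study region. When the true kernel does not, the same interval shortens.

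**Theorem 2 (Adaptation).** *Assume Conditions 1 and 2, a gap-free geometry and $\ell>0$. Fix $A,\beta,r_0>0$. For large $N$, the following upper bounds hold whenever the true parameter lies in $\mathcal C$.*

(i) *If $T(r)\le Ar^{-\beta}$ for all $r$, then*
$$\theta-\hat\theta_-\le C(\log N)^{-1-\beta/2},\qquad \hat\theta_+-\theta\le C(\log N)^{-1-\beta/4}.$$

(ii) *If $T(r)\le Ae^{-r/r_0}$ for all $r$, the length is at most $\exp\{-(\log N)^{1/3}/C\}$.*

(iii) *If $\nu$ is a fixed measure with finitely many support points, possibly none, and $w$ is supported in $(d_0,D)$, then for every $\delta>0$,*
$$\theta-\hat\theta_-\le CN^{-1/2+\delta},\qquad \hat\theta_+-\theta\le CN^{-1/4+\delta}.$$

*Conversely, take any interval with coverage $1-\gamma$ throughout $\mathcal P(B)$. Each inequality in (i) is reversed, with a smaller constant and with probability at least $1/2$, at some parameter in that tail class. At every fixed parameter with $|\nu|<B$, the upper endpoint exceeds $\theta$ by $N^{-1/4}/C$ with probability at least $1/2$.*

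Part (iii) includes the case of no spillover. Within $\mathcal P(B)$, a trial can therefore certify that contamination is small.

### 4.5 Summary

The table gives the distance from each endpoint to $\theta$ under the assumptions of Theorem 2. The analyst need not know which row applies.

| True kernel | Lower endpoint | Upper endpoint | Optimality proved |
|---|---|---|---|
| Any in $\mathcal P(B)$ | $(\log N)^{-1}$ | $(\log N)^{-1}$ | Length, with its constant |
| Tail $r^{-\beta}$ | $(\log N)^{-1-\beta/2}$ | $(\log N)^{-1-\beta/4}$ | Both rates |
| Exponential or Matérn | $e^{-(\log N)^{1/3}/C}$ | $e^{-(\log N)^{1/3}/C}$ | Not claimed |
| Finite Gaussian mixture | $N^{-1/2+\delta}$ | $N^{-1/4+\delta}$ | Upper exponent |

## 5. Design for spatial estimands

### 5.1 Geometry

Among gap-free trials, the leading constant for a given leverage depends on the design only through $d_0$ and $D$. The number of clusters, their arrangement and the noise variance do not otherwise enter.

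Since $G=\mathrm{AGM}\{D^2,(D^4-d_0^4)^{1/2}\}$, it increases with $D$ and decreases with $d_0$. Enlarging buffers at fixed $D$ never improves the constant, although it costs little: $G>0.96D^2$ whenever $d_0\le D/2$. To first order, doubling all distances is worth as much as replacing $N$ by $N^4$.

### 5.2 Transportability

Consider a rollout at unit source density over the annulus $d_0\le|s|\le L$. Its indirect effect at the centre is
$$\theta_L=\int_{d_0\le|s|\le L}\phi(|s|)\,ds .$$

**Theorem 3 (The transport horizon).** *Assume Conditions 1 and 2 and a gap-free geometry, and let $L=L_N\to\infty$. If $L^2=o(\log N)$, the minimax half-length for $\theta_L$ satisfies*
$$\mathcal R_N\sim\frac{\pi L^2B}{2G\log N}.$$
*Along any sequence with $L^2\ge(\log N)/C$, it is bounded away from zero.*

Proposition 1 identifies the effect of a rollout of any size. Theorem 3 shows that uniform accuracy extends only to areas of smaller order than $G\log N$.

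## 6. Conclusions

In the setting studied here, a diffusive mechanism and a bound on total spillover can replace an anchor. They give valid intervals from an unaugmented trial, and those intervals shrink as fast as possible in the worst case.

That worst case is slow. Every kernel in the class satisfies $\phi(D)\le B/(\pi eD^2)$. Even when $G\approx D^2$, the limit in Theorem 1 improves on this elementary bound only once $\log N$ exceeds about $\pi e$. The limit should not be used as a sample-size formula, and it strengthens the case for sentinel units where they are credible.

The results rely on additivity, isotropy and a common intercept. They do not cover a number of sources growing with $N$, or residual spatial fields that violate Condition 2.

## Supplementary Material

Constants may depend on the geometry, $B$, $\gamma$, $w$, the conditions, and any fixed $\delta$ or interval. Differences between two parameters are written $\Delta\alpha,\Delta\tau,\Delta\eta,\Delta\theta$. The difference of their kernels, as a function of $u=d^2$, is $\Psi$. For every $a$,
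$$\Delta\theta=\ell a+c(\Delta\tau-qa)+\int\{\Psi(r^2)-a\}\,w(dr).\tag{2}$$
Diffusion kernels are analytic in $\operatorname{Re}u>0$, where $|\Phi_\nu(u)|\le|\nu|/(\pi e\operatorname{Re}u)$.

### S1. Recovering the shape

**Lemma 1.** *Let the geometry be gap-free and let $I\subset(d_0^2,D^2)$ be a compact interval. There are an integer $m$, a constant $C$ and finitely many closed squares $Q$ inside the clusters with the following property. For every smooth $\Psi$ and all $\Delta\alpha,\Delta\tau$, some $a$ satisfies*
$$\sup_I|\Psi-a|+|\Delta\tau-qa|+|\Delta\alpha+M_0a|\le CE,\qquad E=\max_Q\|\Delta\eta\|_{C^m(Q)}.$$

*Proof. Step 1: eliminate all sources but one.* Fix a cluster $k$ with sources $t_1,\dots,t_M$, and put the origin at $t_1$. Let $\chi=\Psi+(\Delta\alpha+z_k\Delta\tau)/M$ and $g_j(s)=\chi(|s-t_j|^2)$. Then $\Delta\eta=\sum_jg_j$ on $U_k$.

Let $\mathcal L=s_1\partial_2-s_2\partial_1$ and $D_j=t_{j1}\partial_2-t_{j2}\partial_1$. Rotational symmetry about $t_j$ gives $\mathcal Lg_j=D_jg_j$. If $P$ is a constant-coefficient operator, so is the commutator $[\mathcal L,P]$, and its order is no greater. By induction,
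$$\mathcal L^i\Delta\eta=\sum_jP_{ij}g_j,\qquad i=0,\dots,M-1,$$
where $P_{ij}$ has constant coefficients and equals $D_j^i$ plus terms of order below $i$.

These operators commute, so Cramer's rule applies. With $W=\det(P_{ij})$ and cofactors $C_i$,
$$Wg_1=\sum_iC_i\mathcal L^i\Delta\eta.\tag{3}$$
Both sides involve derivatives of order at most $n=M(M-1)/2$. The part of $W$ of order $n$ is the Vandermonde product $\prod_{i<j}(D_j-D_i)$.

*Step 2: isolate one derivative.* Write $v=s_1+\mathrm is_2=re^{\mathrm i\vartheta}$. Each $D_j-D_i$ is a nonzero real directional derivative, so it has a nonzero $\partial_{\bar v}$ component. Hence the coefficient $w_*$ of $\partial_{\bar v}^n$ in $W$ is nonzero.

The function $\partial_v^i\partial_{\bar v}^j\chi(v\bar v)$ is $e^{\mathrm i(j-i)\vartheta}$ times a function of $r$. So $Wg_1$ is a trigonometric polynomial in $\vartheta$ of degree at most $n$, and its coefficient of $e^{\mathrm in\vartheta}$ is
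$$w_*r^n\chi^{(n)}(r^2).$$
That coefficient is a fixed linear combination of the values at any $2n+1$ distinct angles.

Given $s_0\in U_k$, choose these angles on a short arc through $s_0$. Use (3) and differentiate in $r$. With $m=1+M_0(M_0-1)/2$, this gives
$$|\Psi^{(m)}(u)|\le C\|\Delta\eta\|_{C^m(Q)}\tag{4}$$
for $u$ near $|s_0-t_1|^2$, where $Q$ is a small square around $s_0$. The cluster, the source $t_1$ and the point $s_0$ were arbitrary.

*Step 3: remove a polynomial.* Choose one closed square in each cluster. Enlarge $I$ to contain all squared exposure distances from these squares. Since the geometry is gap-free, compactness and (4) give $\Psi^{(m)}=O(E)$ on $I$. Hence $\Psi=p+O(E)$ on $I$ for a polynomial $p$ of degree below $m$.

The linear map $p\mapsto\sum_{t\in\mathcal T_k}p(|s-t|^2)$ is injective modulo constants, because a leading term $p_ju^j$ produces the leading term $|\mathcal T_k|p_j|s|^{2j}$. On the chosen square its value is within $O(E)$ of a constant. By finite dimensionality, the nonconstant coefficients of $p$ are $O(E)$.

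Thus $\Psi=a+O(E)$ on $I$, and $\Delta\alpha+z_k\Delta\tau+(M_0-qz_k)a=O(E)$ for each $k$. Comparing the two arms completes the proof. ∎

**Proof of Proposition 1.** Part (i) follows from (1) and Lemma 1 with $E=0$. For (ii), inequality (4) does not use the gap-free assumption, and it gives $\Psi^{(m)}=0$ on an interval. By analyticity $\Psi$ is a polynomial. It tends to zero at infinity, so $\Psi=0$. Uniqueness of Laplace transforms identifies $\nu$, and the two arms identify $\alpha$ and $\tau$. ∎

**Lemma 2.** *Under Conditions 1 and 2, any two members of $\mathcal C$ satisfy $\|\Delta\eta\|_{C^m(Q)}\le CN^{-1/2+\delta}$, for each fixed $m$, $\delta>0$ and closed square $Q$ inside a cluster.*

*Proof.* The Taylor series of $\Psi$ about $D^2$ converges geometrically on $[d_0^2,D^2]$, uniformly over $\mathcal P(B)$. So $\Delta\boldsymbol\eta$ is within $o(1)$ of $V$. The definition of $\mathcal C$ and Condition 2 then give $\sum_i\Delta\eta(s_i)^2\le C\log^2N$.

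Every derivative of $\Delta\eta$ of positive order is uniformly bounded on $Q$. So is $h=\sup_Q|\Delta\eta|$, because $Q$ contains at least $N/C$ individuals. The Landau–Kolmogorov interpolation inequality gives $\|\Delta\eta\|_{C^j(Q)}\le Ch^{1-\delta}$ for every fixed $j$ and $\delta\in(0,1/2)$.

Suppose $h\ge N^{-1/2}$. Then $|\Delta\eta|\ge h/2$ on a disc in $Q$ of radius $h^\delta/C\ge N^{-1/4}$. Condition 1 gives $Nh^{2+2\delta}\le C\log^2N$. Since $\delta$ is arbitrary, the claim follows. ∎

### S2. Recovering the level

Fix $I=[x_0,x_1]$ with $0<x_0<x_1$. Define
$$\kappa=\frac2\pi\mathrm{AGM}(x_1+x_0,\,x_1-x_0),\qquad \sigma(dx)=\frac{\kappa\,dx}{\pi\sqrt{(x^2-x_0^2)(x_1^2-x^2)}}\quad\text{on }I,$$
$$\omega(u)=\int\log\Bigl|\frac{u+x}{u-x}\Bigr|\,\sigma(dx).$$

The function $\omega$ is continuous, vanishes on the imaginary axis and at infinity, and is harmonic in the right half-plane off $I$. Substituting $y=x^2$ shows that the associated complex potential has derivative
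$$-\kappa\{(u^2-x_0^2)(u^2-x_1^2)\}^{-1/2}.$$
This is imaginary on $I$, so $\omega$ is constant there. By Gauss's formula for the AGM, the constant is
$$\kappa\int_0^{x_0}\{(x_0^2-u^2)(x_1^2-u^2)\}^{-1/2}\,du=1 .$$
Thus $\omega$ is the harmonic measure of $I$ in the right half-plane. Also $2\int x\,d\sigma=\kappa$, which gives $\omega(u)\ge\kappa/u$ for real $u\ge x_1$.

We use three classical facts.

- **Two-constants theorem** (Ransford, 1995). If $f$ is analytic with $|f|\le M$ in the right half-plane and $|f|\le\epsilon$ on $I$, then $|f|\le M^{1-\omega}\epsilon^\omega$.
- **Bounded moments** (Mikusiński, 1959). Let $h$ be locally integrable on $[0,\infty)$ with polynomial growth. If $\int_0^\infty e^{-px}h(x)\,dx=O(e^{-\kappa p})$ as $p\to\infty$, then $h=0$ almost everywhere on $[0,\kappa]$.
- **Factorisation** (Duren, 1970; de Branges, 1968). Let $H^2$ be the Hardy space of the right half-plane, which consists of the Laplace transforms of $L^2(0,\infty)$. If $f\in H^2$ and $\limsup_{v\downarrow0}v\log|f(v)|\le-1$, then $e^{1/v}f\in H^2$. If $f/(1+v)\in H^2$ and $f$ has square-integrable boundary values, then $f\in H^2$.

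Call $(\Psi,a)$ *$\Lambda$-flat* if $\Psi=\Phi_{\nu'}-\Phi_\nu$ with $|\nu|,|\nu'|\le B$, and $|\Psi-a|\le e^{-\Lambda}$ on $I$.

**Lemma 3.** *As $\Lambda\to\infty$,*
$$\sup\{|a|:(\Psi,a)\text{ is }\Lambda\text{-flat}\}\sim\frac{B}{\pi\kappa\Lambda}.$$
*On each compact subset of $(0,\infty)$, all $\Lambda$-flat pairs satisfy $|\Psi-a|\le Ce^{-\Lambda/C}$. They also satisfy*
$$\Bigl|\int_{x_0}^u(\Psi-a)\Bigr|\le C(1+u/\Lambda)\,e^{-\kappa\Lambda/u}\qquad(u\ge x_1).\tag{5}$$

*Proof of the upper bounds.* Put $\tilde a=\pi\Lambda a$ and $F(u)=\int e^{-\lambda u}\,d(\nu'-\nu)$. Define
$$H(u)=\pi\int_{x_0}^u(a-\Psi)=F(u)-F(x_0)+\tilde a\,(u-x_0)/\Lambda .$$
For $\Lambda\ge x_0$, the function $H(u)/(1+u/\Lambda)$ is bounded by $4B+|\tilde a|$ in the half-plane, and by $Ce^{-\Lambda}$ on $I$. The two-constants theorem gives
$$|H(u)|\le C(1+|\tilde a|)\,|1+u/\Lambda|\,e^{-\Lambda\omega(u)}.\tag{6}$$
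At $u=\Lambda v$, for fixed $v>0$ and large $\Lambda$, this implies
$$|\tilde a|(v-x_0/\Lambda)\le4B+C(1+|\tilde a|)(1+v)e^{-\kappa/v}.$$
Choosing $v$ small shows that $\tilde a$ is bounded. Then (6) gives (5). It also gives the bound on compact sets, by Cauchy's estimate.

To find the constant, take any sequence of flat pairs with $\Lambda\to\infty$, and rescale both measures by $\xi=\Lambda\lambda$. Along a subsequence they converge vaguely on $[0,\infty)$ to positive measures of mass at most $B$. Let $\mu$ be the difference of the limits. We may also assume $\tilde a\to a_*$ and $F(x_0)\to f_*$. By (5), for all $v>0$,
$$\Bigl|\int e^{-\xi v}\mu(d\xi)-f_*+a_*v\Bigr|\le C(1+v)e^{-\kappa/v}.$$

The expression inside the modulus equals $\mathbb E\,g(Y)$, where $Y\sim N(0,v/2)$ and
$$g(y)=\int\cos(2y\sqrt\xi)\,\mu(d\xi)-f_*+2a_*y^2 .$$
Apply the bounded-moments theorem with $p=1/v$ and $h(x)=g(\sqrt x)/\sqrt x$. The continuous function $g$ vanishes on $[0,\sqrt\kappa]$. Comparing its values at the two endpoints gives
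$$2\kappa a_*=\int\{1-\cos(2\sqrt{\kappa\xi})\}\,\mu(d\xi)\in[-2B,2B].$$
Hence $|a_*|\le B/\kappa$.

*Proof of the lower bound.* Fix $\delta>0$.

*Step 1: a limiting pair.* Let $J=[\pi^2/\{4(1+\delta)\},\,\pi^2/4]$. For $h\in J$, place weight $2(-1)^{j+1}$ at $j^2h$ for each $j\ge1$. Average over $h$ with probability density proportional to $1/h$. The resulting signed measure has density
$$k(\xi)=\frac{2}{\xi\log(1+\delta)}\sum_{j\ge1}(-1)^{j+1}\mathbf 1\{\xi/j^2\in J\}.$$
The nonzero terms have consecutive indices, so $|k(\xi)|\le C/\xi$. Also $k$ vanishes near zero, so $k\in L^2$. Since $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$ and the even sum is smaller, the positive and negative parts of $k$ satisfy
$$\int k^\pm(\xi)\,\frac{d\xi}\xi\le1+\delta.\tag{7}$$

Let $\hat k$ be the Laplace transform of $k$. Then $1-\hat k(v)$ is the average over $h$ of
$$\sum_{j\in\mathbb Z}(-1)^je^{-j^2hv}=2\sqrt{\frac{\pi}{hv}}\sum_{j\ge0}e^{-\pi^2(2j+1)^2/(4hv)},$$
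where the identity is Poisson summation. So $1-\hat k(v)=O(v^{-1/2}e^{-1/v})$ as $v\downarrow0$.

Put $f=e^{1/v}(1-\hat k)$. Factorisation, applied to $(1-\hat k)/(1+v)$, gives $f/(1+v)\in H^2$. On the imaginary axis, $f-1=e^{1/v}(1-e^{-1/v}-\hat k)$ is square-integrable. Hence $f-1\in H^2$. In particular $|f(v)|\le1+Cv^{-1/2}$ for $v>0$.

*Step 2: a product that is small on $I$.* Let $n=\lceil(1+\delta)\Lambda\,\sigma(I)\rceil$. Choose points $u_1,\dots,u_n\in I$ whose empirical distribution tends to $\sigma/\sigma(I)$.

Truncate the logarithmic kernel defining $\omega$ at a large height. By Dini's theorem, its $\sigma$-integral is uniformly close to one on $I$. The truncated kernel is continuous, so weak convergence gives, for large $\Lambda$,
$$\prod_j\Bigl|\frac{u-u_j}{u+u_j}\Bigr|\le e^{-(1+\delta/2)\Lambda}\qquad(u\in I).\tag{8}$$

Put
$$S=2\sum_ju_j=\{1+\delta+o(1)\}\kappa\Lambda,\qquad b(v)=\prod_j\frac{Sv-u_j}{Sv+u_j}.$$
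On the imaginary axis, $b(\mathrm iy)=\exp\{2\mathrm i\sum_j\arctan(u_j/(Sy))\}$. Therefore
$$|b(\mathrm iy)-e^{-1/(\mathrm iy)}|\le\min\{2,\ C\Lambda^{-2}|y|^{-3}\}.\tag{9}$$

*Step 3: replace $e^{-1/v}$ by $b$.* The function $(1+v)(e^{-1/v}-b)$ is bounded and analytic in the half-plane, and is $O(|v|^{-2})$ at infinity. So $(1+v)(e^{-1/v}-b)f$ lies in $H^2$. It is the Laplace transform of some $e_\Lambda\in L^2$. By (9) and dominated convergence, $\|e_\Lambda\|_2\to0$.

Define
$$k_\Lambda(\xi)=k(\xi)+\int_0^\xi e^{-(\xi-x)}e_\Lambda(x)\,dx,$$
so that $\hat k_\Lambda=1-bf$. We have $\|k_\Lambda-k\|_2\le\|e_\Lambda\|_2$ and $|k_\Lambda(\xi)-k(\xi)|\le\sqrt\xi\,\|e_\Lambda\|_2$. Splitting the integral at $\xi=1$ gives
$$\int|k_\Lambda-k|\,\frac{d\xi}{\xi}\le3\|e_\Lambda\|_2\to0 .$$

Set $a=B/\{\pi S(1+2\delta)\}$. Let $\nu'$ and $\nu$ be the images of $\pi aS\,k_\Lambda^\pm(\xi)\,d\xi/\xi$ under $\lambda=\xi/S$. By (7), both have mass at most $B$ for large $\Lambda$. Their kernels differ by $\Psi(u)=a\hat k_\Lambda(u/S)$. By (8), on $I$,
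$$|\Psi(u)-a|=a\,|b(u/S)f(u/S)|\le Ca\sqrt\Lambda\,e^{-(1+\delta/2)\Lambda}\le e^{-\Lambda}.$$
The pair is therefore $\Lambda$-flat. Letting $\delta\downarrow0$ completes the proof. ∎

### S3. Proof of Theorem 1

*Upper bound in a gap-free geometry.* Fix a compact interval $I\subset(d_0^2,D^2)$ and a small $\delta>0$. By Lemmas 1 and 2, for large $N$ any two members of $\mathcal C$ give a $\Lambda$-flat pair with $\Lambda=(1/2-\delta)\log N$ and $|\Delta\tau-qa|\le e^{-\Lambda}$. Lemma 3 and (2) give
$$\Delta\theta=\ell a+O(N^{-\zeta}),\qquad |a|\le\frac{\{1+o(1)\}B}{\pi\kappa\Lambda}.\tag{10}$$
Let $\delta\downarrow0$ and let $I$ increase to $(d_0^2,D^2)$, so that $\kappa\to2G/\pi$. The interval has length at most $\{|\ell|B/G+o(1)\}/\log N$. Its midpoint gives the upper bound on $\mathcal R_N$.

*Upper bound in any geometry.* By (4) and Lemma 2, $\Psi^{(m)}=O(N^{-1/4})$ on some interval. The two-constants theorem, in a half-plane $\operatorname{Re}u>\epsilon$, gives $\Psi^{(m)}=O(N^{-\zeta})$ on any fixed compact interval in $(0,\infty)$. Step 3 of Lemma 1 now applies. It yields (10) with $\Lambda=(\log N)/C$, which proves both length bounds in part (ii).

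*Lower bound.* Apply Lemma 3 with $I=[d_0^2,D^2]$ and $\Lambda=(1/2+\delta)\log N$. This gives a flat pair with $a\sim B/(2G\Lambda)$. Set $\Delta\alpha=-M_0a$ and $\Delta\tau=qa$.

Then $\|\Delta\boldsymbol\eta\|_\Omega\le CN^{-\delta}$, so the total variation distance between the two laws tends to zero. Also $\Delta\theta=\ell a+O(N^{-\zeta})$.

If $r<|\Delta\theta|/2$, the events $\{|\hat\theta-\theta|\le r\}$ for the two parameters are disjoint. For large $N$ they cannot both have probability $1-\gamma>1/2$ under their respective laws. Hence $\mathcal R_N\ge|\Delta\theta|/2$. Let $\delta\downarrow0$. ∎

### S4. Proof of Theorem 2

*Upper bounds.* Let $\nu$ be the truth and let $\nu'$ belong to another member of $\mathcal C$. Fix $I=[x_0,x_1]\subset(d_0^2,D^2)$ of length $|I|\le x_0$. By Lemmas 1 and 2 and interpolation, both $|\Psi-a|$ and $|\Psi'|$ are at most $\epsilon_N=CN^{-1/2+\delta}$ on $I$. By (10), it suffices to bound $a$.

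Let $R(\lambda)=\sum_jr_je^{-\lambda u_j}$, with $u_j\in I$, be nonnegative on $[0,\infty)$ and satisfy $R(0)=1$. Put
$$\epsilon=\epsilon_N\sum_j|r_j|,\qquad J_i=\frac1\pi\int\lambda^iR\,d\nu .$$
Applying the weights $r_j$ to $\Psi$ and to $\Psi'$ gives
$$\Bigl|a-\frac1\pi\int\lambda R\,d(\nu'-\nu)\Bigr|\le\epsilon,\qquad \frac1\pi\int\lambda^2R\,d\nu'\le J_2+\epsilon .$$
Positivity of $\nu'$ and the Cauchy–Schwarz inequality then give
$$-J_1-\epsilon\ \le\ a\ \le\ \{B\|R\|_\infty(J_2+\epsilon)/\pi\}^{1/2}+\epsilon.\tag{11}$$

For a positive integer $p$, let $k=\lfloor\log N/(18p)\rfloor$ and take
$$R(\lambda)=e^{-x_0\lambda}\bigl\{k^{-1}\mathsf U_{k-1}(e^{-|I|\lambda/(2pk)})\bigr\}^{2p},$$
where $\mathsf U_{k-1}$ is the Chebyshev polynomial of the second kind. Its coefficients have absolute sum at most $3^k$. So $\sum_j|r_j|\le9^{pk}\le N^{1/8}$, and $\epsilon=O(N^{-1/4})$ for small $\delta$.

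On $[0,1]$ we have $|\mathsf U_{k-1}(y)|\le\min\{k,(1-y^2)^{-1/2}\}$. Together with $1-e^{-x}\ge xe^{-x}$, this gives
$$0\le R(\lambda)\le\min\Bigl\{1,\Bigl(\frac{p}{k|I|\lambda}\Bigr)^p\Bigr\}.$$
We also use $\nu(0,\lambda]\le e^{\lambda r^2}T(r)$, which holds for every $r$.

(i) Here $\nu(0,\lambda]\le eA\lambda^{\beta/2}$. Fix $p>2+\beta/2$. Summing over dyadic ranges of $k\lambda$ gives $J_i\le Ck^{-i-\beta/2}$ for $i=1,2$. Substitute in (11).

(ii) Here $\nu(0,\lambda]\le A\exp\{-1/(4r_0^2\lambda)\}$. Take $p=\lfloor(\log N)^{1/3}\rfloor$ and $\lambda_0=ep/(k|I|)$, which is of order $(\log N)^{-1/3}$. For $\lambda>\lambda_0$ we have $\lambda^iR(\lambda)\le\lambda_0^ie^{-p}$. Splitting the integrals at $\lambda_0$ gives $J_1,J_2\le\exp\{-(\log N)^{1/3}/C\}$.

(iii) Let $\nu$ have support points $\lambda_1,\dots,\lambda_n$, and put $h=|I|/(2n+1)$. Use instead
$$R(\lambda)=e^{-x_0\lambda}\prod_{i=1}^n\Bigl(\frac{e^{-h\lambda}-e^{-h\lambda_i}}{1-e^{-h\lambda_i}}\Bigr)^2 .$$
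Then $J_1=J_2=0$ and $\epsilon=O(\epsilon_N)$. Since $w$ is supported in $(d_0,D)$, Lemmas 1 and 2 also make the remainder in (2) $O(\epsilon_N)$.

*Lower bounds.* For $0<x\le1/2$, put
$$s_x=\frac{\sin\pi x}{\pi x},\qquad c_j=\frac{2s_xx^2}{j^2-x^2}.$$
The Fourier series
$$\cos xy=s_x+\sum_{j\ge1}(-1)^{j+1}c_j\cos jy$$
holds for $|y|\le\pi$, and both sides are bounded by one on $\mathbb R$.

Let $h=1/(D^2\log N)$. For $b>0$, put $A_0=bx^2h/\pi$ and define the diffusion kernels
$$\Phi_+(u)=A_0\Bigl(e^{-x^2hu}+\sum_{j\text{ even}}c_je^{-j^2hu}\Bigr),\qquad \Phi_-(u)=A_0\sum_{j\text{ odd}}c_je^{-j^2hu}.\tag{12}$$
Averaging the Fourier series over $y\sim N(0,2hu)$ gives
$$|\Phi_+-\Phi_--A_0s_x|\le2A_0e^{-\pi^2/(4hu)}\le2A_0N^{-2}\qquad(0<u\le D^2).$$
After the adjustment (1), the two laws are asymptotically indistinguishable. Their levels differ by $A_0s_x$, which is of order $bx^2h$.

The first term of $\Phi_+$ has mass $b$. The two sums together have mass at most $3bx^4$. Any measure of mass $m_*$ supported on $[h/4,\infty)$ has $T(r)\le Cm_*h^{-\beta/2}r^{-\beta}$.

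- For the lower endpoint, take $x=1/2$ and $b=h^{\beta/2}/C$. The truth $\Phi_+$ lies in the tail class. The alternative $\Phi_-$ has an estimand smaller by order $h^{1+\beta/2}$.
- For the upper endpoint, take $b=B/2$ and $x^4=h^{\beta/2}/C$. The truth $\Phi_-$ lies in the tail class. The alternative $\Phi_+$ has mass at most $B$ and an estimand larger by order $h^{1+\beta/4}$.

Under the truth, a valid interval contains the alternative's estimand with probability at least $1-\gamma-o(1)$. This proves the converse to (i).

Finally, suppose $|\nu|<B$, and add an atom of mass $b=B-|\nu|$ at $\lambda=\delta N^{-1/4}$. Then $\Psi=b\lambda/\pi+O(\lambda^2)$ on compact sets. After the adjustment (1), $\|\Delta\boldsymbol\eta\|_\Omega\le C\delta^2$ with $C$ independent of $\delta$, and $\Delta\theta\sim\ell b\lambda/\pi$. For small $\delta$ the total variation distance is below $1/2-\gamma$, which proves the last claim. ∎

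### S5. Proof of Theorem 3

For any flat pair,
$$\Delta\theta_L=\pi(L^2-d_0^2)\,a+\pi\int_{d_0^2}^{L^2}(\Psi-a).$$
Suppose $L^2=o(\log N)$ and $\Lambda$ is of order $\log N$. By Lemma 3, the integral is
$$O(N^{-\zeta})+O(e^{-\kappa\Lambda/L^2})=o(L^2/\log N).$$
The gap-free upper bound and the lower bound in S3 therefore apply with $\ell=\pi(L^2-d_0^2)$. This gives the first assertion.

For the second, use (12) with $x=1/2$ and $b=B/2$. Both kernels have mass at most $B$. The terms $c_je^{-j^2hu}$ decrease in $j$, and $c_1=4/(3\pi)<1/2$. Hence $\Phi_+-\Phi_-\ge\tfrac12A_0e^{-hu/4}$ for all $u>0$. Integrating,
$$\Delta\theta_L\ge\frac B4\bigl(e^{-hd_0^2/4}-e^{-hL^2/4}\bigr).$$
This is bounded away from zero when $L^2\ge(\log N)/C$. The two laws are asymptotically indistinguishable, so the two-point argument of S3 completes the proof. ∎

## References

Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

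Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.* 56.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

de Branges, L. (1968). *Hilbert Spaces of Entire Functions*. Prentice-Hall.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Duren, P. L. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Faridani, S. and Leung, M. P. (2026). Designing spatial treatments. arXiv:2609.08335.

Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Ann. Statist.* 50.

Mikusiński, J. (1959). *Operational Calculus*. Pergamon.

Newman, D. J. (1976). Derivative bounds for Müntz polynomials. *J. Approx. Theory* 18.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113.

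Pereira, J. V. and Pirio, L. (2015). *An Invitation to Web Geometry*. Springer.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.

Stark, P. B. (1992). Inference in infinite-dimensional inverse problems: discretization and duality. *J. Geophys. Res.* 97.

Wang, Y., Samii, C., Chang, H. and Aronow, P. M. (2025). Design-based inference for spatial experiments under unknown interference. *Ann. Appl. Stat.* 19.

Watson, S. I., Hancock, P., Fraser-Govil, J., DeWalt, K. and Smith, T. A. (2026). Embracing spillover: spatial effects in experiments. arXiv:2607.06506.

Watson, S. I. and Smith, T. A. (2025). Design and analysis of randomized trials to estimate spatio-temporally heterogeneous treatment effects. *J. Amer. Statist. Assoc.*
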